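# Exchange Axioms with Convex Penalties for M-convex Functions on Generalized Polymatroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Murota and Shioura characterized M-convex functions on generalized polymatroids (M♮-convex functions) by axioms that exchange one unit between two points $x$ and $y$. We determine all valid exchange inequalities in which the exchanged vector is confined to a box or charged a separable convex penalty, where the box or penalty depends only on $x-y$. Such an inequality holds for every M♮-convex function exactly when it holds for the indicator functions of the zonotopes obtained by pairing off the units of $x-y$. For boxes this is an explicit condition on subset sums. It contains the multiple exchange property and leads to a classification of the box axioms that characterize M♮-convexity. For general convex side conditions the same test is valid for random exchanges, but not for deterministic ones. We also prove a sharp long-step form of the one-unit axiom.

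**Keywords:** M♮-convex function, valuated matroid, exchange axiom, generalized polymatroid, zonotope.

## 1 Introduction

Exchange inequalities are the basic tool in the theory of matroids, valuated matroids and discrete convex functions. Several are known, each with its own proof. This paper gives a criterion that decides, within a large class, which exchange inequalities are true and which of them can serve as axioms.

Let $V$ be a nonempty finite set and $\tilde V=V\cup\{v_0\}$, where $v_0$ is a new element. For $z\in\mathbf R^V$ put $z(S)=\sum_{v\in S}z(v)$ and $\tilde z=(z,-z(V))\in\mathbf R^{\tilde V}$. Let $\chi_v\in\mathbf Z^V$ be the unit vector of $v\in V$, and put $\chi_{v_0}=0$. The vectors $\chi_u-\chi_v$ with distinct $u,v\in\tilde V$ are called *elementary*. An integer vector is *long* if it is neither zero nor elementary. The positive and negative supports of a vector are denoted by $\mathrm{supp}^+$ and $\mathrm{supp}^-$.

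We consider functions $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ for which $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is nonempty. For $x,y\in\mathrm{dom}\,f$ we always write
$$d=x-y,\qquad \Delta(z)=f(x-z)+f(y+z)-f(x)-f(y).$$
An exchange $z\in\mathbf Z^V$ is *admissible* if $\Delta(z)\le0$. The exchanges $0$ and $d$ are trivially admissible. Put
$$I(d)=\{z\in\mathbf Z^V\mid z(v)\text{ lies between }0\text{ and }d(v)\ \ (v\in V)\},$$
$$J(d)=\{z\in I(d)\mid z(V)\text{ lies between }0\text{ and }d(V)\},$$
where "between" includes the endpoints.

The function $f$ is M-convex on a generalized polymatroid, or *M♮-convex*, if it satisfies

**(MG-PRJ)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(\tilde d)$, $\exists v\in\mathrm{supp}^-(\tilde d)$ such that $\chi_u-\chi_v$ is admissible.

A set is M♮-convex if its indicator function, equal to $0$ on the set and $+\infty$ outside, is M♮-convex. The main theorem of Murota and Shioura states that (MG-PRJ) is equivalent to four other one-unit axioms. These include the following two.

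**(MG-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(d)$, $\exists v\in\mathrm{supp}^-(d)\cup\{v_0\}$ such that $\chi_u-\chi_v$ is admissible.

**(MG-EXC$_{\rm w}$)** $\forall x,y\in\mathrm{dom}\,f$ with $x\ne y$ and $d(V)\ge0$, $\exists u\in\mathrm{supp}^+(d)$, $\exists v\in\mathrm{supp}^-(d)\cup\{v_0\}$ such that $\chi_u-\chi_v$ is admissible.

**Theorem 1.1 (Murota–Shioura [12, Theorem 4.2])** (MG-PRJ) $\iff$ (MG-EXC) $\iff$ (MG-EXC$_{\rm w}$).

Simpler one-unit axioms were given later in [14]. For exchanges of many units, Murota [10, 11] extended the multiple exchange property of matroids [2, 5, 18] to M♮-convex set functions.

For matroids without valuation, further exchange theorems are due to Greene [6], to Akrami, Liu, Raj and Végh [1], and to Oki and Schwarcz [15]. Harks [7] transferred one of them to polymatroids. Oki and Schwarcz also gave a general method that produces exchange theorems from identities checked on the bijections between two bases. Their method rests on determinants and applies to *representable* matroids and valuated matroids.

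Our aim is a criterion of this kind for all M♮-convex functions. A *pairing* of $d$ is a list $\pi=((u_1,v_1),\dots,(u_m,v_m))$ with $u_j\in\mathrm{supp}^+(\tilde d)$, $v_j\in\mathrm{supp}^-(\tilde d)$ and $\sum_j(\chi_{u_j}-\chi_{v_j})=d$. Its *zonotope* is
$$Z_\pi=\Big\{\sum_{j\in L}(\chi_{u_j}-\chi_{v_j})\ \Big|\ L\subseteq\{1,\dots,m\}\Big\}\subseteq J(d).$$

A *penalty* is a function $\varphi(z)=\sum_{v\in\tilde V}\varphi_v(\tilde z(v))$, where each $\varphi_v:\mathbf Z\to\mathbf R\cup\{+\infty\}$ is convex. A *box* is a set $\{z\in\mathbf Z^V\mid\underline c\le\tilde z\le\bar c\}$, where $\underline c\in(\mathbf Z\cup\{-\infty\})^{\tilde V}$, $\bar c\in(\mathbf Z\cup\{+\infty\})^{\tilde V}$ and $\underline c\le\bar c$. Both notions thus involve the total $z(V)$ as well as the coordinates of $z$.

Theorem 4.2 shows that each of the following four properties is equivalent to M♮-convexity.

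**(MG-EXC$_{\rm sep}$)** $\forall x,y\in\mathrm{dom}\,f$ and for every penalty $\varphi$,
$$\min_{z\in J(d)}\{\Delta(z)+\varphi(z)\}\ \le\ \max_{\pi}\ \min_{z\in Z_\pi}\varphi(z),\tag{1}$$
where $\pi$ runs over the pairings of $d$.

**(MG-EXC$_{\rm box}$)** $\forall x,y\in\mathrm{dom}\,f$, a box contains an admissible exchange $z\in J(d)$ whenever its bounds satisfy
$$\underline c(S)\le\max\{0,\tilde d(S)\},\qquad \bar c(S)\ge\min\{0,\tilde d(S)\}\qquad(\forall S\subseteq\tilde V).\tag{2}$$

**(MG-EXC$_{\rm step}$)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(\tilde d)$, there are integers $0\le\alpha_v\le-\tilde d(v)$ for $v\in\mathrm{supp}^-(\tilde d)$, with $\sum_v\alpha_v=\tilde d(u)$, such that $\alpha(\chi_u-\chi_v)$ is admissible for every $v$ and every integer $0\le\alpha\le\alpha_v$.

**(MG-EXC$_{\rm any}$)** $\forall x,y\in\mathrm{dom}\,f$ with $d$ long, some $z\in I(d)\setminus\{0,d\}$ is admissible.

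The first three properties strengthen the conclusion of Theorem 1.1, and each is sharp. The bound (1) is attained for every $d$ and $\varphi$. Condition (2) is necessary for a box to work for all M♮-convex functions. The sum in (MG-EXC$_{\rm step}$) cannot be increased.

The last property weakens the hypothesis, since it follows at once from each of the five axioms of [12]. Its analogue for matroids is folklore; see Calvert, Dermenjian, Fink and Smith [3]. We use it to classify the box axioms.

Section 2 contains examples, among them the extremal ones. Section 3 derives the classification and other consequences of the main theorem, which is proved in Section 4. Some auxiliary proofs are placed in the Appendix.

## 2 Examples of Exchange Inequalities

We start with the functions on which all our inequalities are tested.

**Example 2.1 (Zonotopes)** The set $Z_\pi$ is a Minkowski sum of the M♮-convex sets $\{0,\chi_{u_j}-\chi_{v_j}\}$, so it is M♮-convex by Theorem 4.1 (i). Let $f$ be its indicator function, and take $x=d$ and $y=0$. Since $d-Z_\pi=Z_\pi$, we have $\Delta(z)=0$ for $z\in Z_\pi$ and $\Delta(z)=+\infty$ otherwise.

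If $\pi$ attains the maximum in (1), then (1) holds with equality. Moreover, for $u\in\mathrm{supp}^+(\tilde d)$ and $v\in\mathrm{supp}^-(\tilde d)$, the largest $\alpha$ with $\alpha(\chi_u-\chi_v)$ admissible is the multiplicity of $(u,v)$ in $\pi$. For fixed $u$ these multiplicities add up to exactly $\tilde d(u)$.

For $S\subseteq\tilde V$, let $e_S\in\mathbf Z^{\tilde V}$ be its characteristic vector, and write $e_v=e_{\{v\}}$. Let $\kappa_\pi(S)$ be the number of pairs in $\pi$ with $u_j\in S$ and $v_j\notin S$.

Every $p\in\mathbf R^{\tilde V}$ can be written uniquely as
$$p=\lambda_0e_{\tilde V}+\sum_{i=1}^k\lambda_ie_{S_i},\qquad \emptyset\ne S_1\subsetneq\dots\subsetneq S_k\subsetneq\tilde V,\quad\lambda_1,\dots,\lambda_k>0.\tag{3}$$
We put
$$\tau_d(p)=\sum_{i=1}^k\lambda_i\max\{0,\tilde d(S_i)\}.$$
The next two lemmas are proved in Appendix A.

**Lemma 2.2** *For all $S\subseteq\tilde V$ and $p\in\mathbf R^{\tilde V}$,*
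$$\min_\pi\kappa_\pi(S)=\max\{0,\tilde d(S)\},\qquad \min_\pi\max_{z\in Z_\pi}\langle p,\tilde z\rangle=\tau_d(p).$$

**Lemma 2.3** *A box meets $Z_\pi$ for every pairing $\pi$ of $d$ if and only if (2) holds.*

**Example 2.4 (Linear penalties)** For $\varphi(z)=-\langle p,\tilde z\rangle$, inequality (1) says that some $z\in J(d)$ satisfies
$$\langle p,\tilde z\rangle-\Delta(z)\ge\tau_d(p).\tag{4}$$
As a special case, let $\omega$ be a valuated matroid, so that $f=-\omega$ is M♮-convex, and let $p$ be a weight on its ground set. List two bases $A=\{a_1,\dots,a_r\}$ and $B=\{b_1,\dots,b_r\}$ in nonincreasing order of weight. Then the multiset union of $A$ and $B$ splits into bases $A',B'$ with
$$\omega(A')+\omega(B')+p(B')\ \ge\ \omega(A)+\omega(B)+\sum_{i=1}^r\max\{p(a_i),p(b_i)\}.$$

**Example 2.5 (Multiple exchange)** Choose integers $0\le c(v)\le d(v)$ for $v\in\mathrm{supp}^+(d)$. Consider the box defined by $z=c$ on $\mathrm{supp}^+(d)$ and $z(V)\ge0$. Here $\bar c\ge0$, and $\underline c(S)$ is finite only for $S\subseteq\mathrm{supp}^+(d)$, so (2) holds. When $\mathrm{dom}\,f\subseteq\{0,1\}^V$, the resulting statement is Murota's multiple exchange property with its cardinality condition [11].

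**Example 2.6 (A limit of the zonotope test)** This example is well known; compare [7, Remark 3.5]. Let $f$ be the indicator function of the spanning trees of $K_4$. Let $x$ and $y$ correspond to the trees $A=\{12,23,34\}$ and $B=\{13,14,24\}$. Consider the exchanges $z\in J(d)$ with
$$z(23)=z(14)=0,\qquad z(12)+z(34)=1.$$
Every pairing contains a pair from $\{12,34\}\times\{13,24\}$, so every $Z_\pi$ contains such an exchange. None of these exchanges is admissible, because
$$A-12+24,\qquad A-34+13,\qquad B-13+12,\qquad B-24+34$$
are triangles. Hence the zonotope test is not valid for a box cut by one additional equation.

## 3 Classification of Exchange Inequalities

The results of this section depend on Theorem 4.2 and Lemma 4.4, which are proved in Section 4. We first determine the boxes that always contain an admissible exchange.

**Theorem 3.1** *For $d\in\mathbf Z^V$ and a box $Q$, the following are equivalent.*

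(a) *For every M♮-convex $f$ and all $x,y\in\mathrm{dom}\,f$ with $x-y=d$, the box $Q$ contains an admissible exchange.*

(b) *$Q$ meets $Z_\pi$ for every pairing $\pi$ of $d$.*

(c) *The bounds of $Q$ satisfy (2).*

**Proof.** Example 2.1 gives (a) $\Rightarrow$ (b), Lemma 2.3 gives (b) $\Rightarrow$ (c), and Theorem 4.2 gives (c) $\Rightarrow$ (a). ∎

Two special cases have a particularly simple form.

**Corollary 3.2** (i) *Let $d\in\mathbf Z^V$, $W\subseteq\tilde V$ and $c\in\mathbf Z^W$. An admissible exchange with $\tilde z=c$ on $W$ exists for every M♮-convex $f$ and all $x,y\in\mathrm{dom}\,f$ with $x-y=d$ if and only if $c(S)$ lies between $0$ and $\tilde d(S)$ for every $S\subseteq W$.*

(ii) *Let $a,b\in\mathbf Z^V$. The inequality*
$$f(y+a)+f(y+b)\le f(y)+f(y+a+b)$$
*holds for every M♮-convex $f$ and every $y$ if and only if $a(S)\,b(S)\ge0$ for every $S\subseteq V$.*

**Proof.** For (i), take $\underline c=\bar c=c$ on $W$ and infinite bounds elsewhere. For (ii), apply (i) with $W=\tilde V$, $d=a+b$ and $c=\tilde a$. A set containing $v_0$ gives the same condition as its complement. ∎

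We now turn from single inequalities to axioms. A *box rule* $\mathcal R$ assigns to each $d\in\mathbf Z^V$ a family $\mathcal R(d)$ of boxes contained in $I(d)$. A function $f$ *obeys* $\mathcal R$ if, for all $x,y\in\mathrm{dom}\,f$, every box in $\mathcal R(x-y)$ contains an admissible exchange. The axioms (MG-PRJ) and (MG-EXC) and the multiple exchange property are all of this form.

**Theorem 3.3** *The functions obeying a box rule $\mathcal R$ are exactly the M♮-convex functions if and only if both of the following hold.*

(i) *For every $d$, each box in $\mathcal R(d)$ satisfies (2).*

(ii) *For every long $d$, some box in $\mathcal R(d)$ contains neither $0$ nor $d$, or some box in $\mathcal R(-d)$ contains neither $0$ nor $-d$.*

**Proof.** By Theorem 3.1, condition (i) says precisely that all M♮-convex functions obey $\mathcal R$. Assume (i) from now on.

An exchange $z$ is admissible for $(y,x)$ if and only if $-z$ is admissible for $(x,y)$. So under (ii), every function obeying $\mathcal R$ satisfies (MG-EXC$_{\rm any}$). It is then M♮-convex by Theorem 4.2.

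Suppose that (ii) fails for a long $d$, and let $f$ be the indicator function of $\{0,d\}$. Every box in $\mathcal R(d)$ or $\mathcal R(-d)$ contains a trivial exchange, and by (i) every box in $\mathcal R(0)$ contains $0$. Thus $f$ obeys $\mathcal R$. It violates (MG-EXC$_{\rm any}$), so it is not M♮-convex. ∎

Despite Example 2.6, the zonotope test is valid for every convex side condition if the exchange may be random. The proof is in Appendix B.

**Theorem 3.4** *For $d\in\mathbf Z^V$ and a convex set $K\subseteq\mathbf R^V$, the following are equivalent.*

(a) *For every M♮-convex $f$ and all $x,y\in\mathrm{dom}\,f$ with $x-y=d$, there is a random $z\in J(d)$ with $\mathbf E[\Delta(z)]\le0$ and $\mathbf E[z]\in K$.*

(b) *$K$ meets $\mathrm{conv}\,Z_\pi$ for every pairing $\pi$ of $d$.*

This theorem also has deterministic consequences. Part (ii) of the next corollary extends to M♮-convex functions a theorem of Greene [6] on matroids and its polymatroid version [7, Lemma 3.8].

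**Corollary 3.5** *Let $f$ be M♮-convex and $x,y\in\mathrm{dom}\,f$.*

(i) *For every chain $\mathcal C$ of subsets of $\tilde V$, there is a random $z\in J(d)$ with $\mathbf E[\Delta(z)]\le0$ and*
$$\mathbf E[(\tilde y+\tilde z)(S)]\ge\max\{\tilde x(S),\tilde y(S)\}\qquad(\forall S\in\mathcal C).$$

(ii) *If $S\subseteq\tilde V$ and $\tilde d(S)>0$, there is a nonzero admissible $z\in J(d)$ with $\tilde z\ge0$ on $S$ and $\tilde z\le0$ outside $S$.*

**Proof.** (i) Order $\tilde V$ so that the members of $\mathcal C$ are initial segments. Given $\pi$, let $z\in Z_\pi$ be the sum over the pairs in which $u_j$ precedes $v_j$. Then $\tilde z(S)=\kappa_\pi(S)\ge\max\{0,\tilde d(S)\}$ for all $S\in\mathcal C$. Now apply Theorem 3.4.

(ii) Let $K$ be defined by the stated sign conditions and $\tilde z(S)\ge1$. Since $\kappa_\pi(S)\ge1$, every $Z_\pi$ meets $K$. Take a random $z$ as in Theorem 3.4.

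Each coordinate of $\tilde z$ is nonnegative throughout $J(d)$ or nonpositive throughout $J(d)$. The sign conditions therefore hold with probability one, and $z\neq0$ with positive probability. Since $\Delta(0)=0$ and $\mathbf E[\Delta(z)]\le0$, some nonzero outcome is admissible. ∎

## 4 Equivalence of the Exchange Axioms

A function $h$ on $\mathbf Z^{\tilde V}$ with nonempty effective domain is *M-convex* if it satisfies

**(MB-EXC)** $\forall w,w'\in\mathrm{dom}\,h$, $\forall u\in\mathrm{supp}^+(w-w')$, $\exists v\in\mathrm{supp}^-(w-w')$ such that
$$h(w)+h(w')\ge h(w-e_u+e_v)+h(w'+e_u-e_v).$$

Thus (MG-PRJ) says that the function $\tilde f$, defined by $\tilde f(\tilde x)=f(x)$ and equal to $+\infty$ elsewhere, is M-convex. We use the following standard results.

**Theorem 4.1**

(i) [9, Chapters 4 and 6] *M-convexity is preserved by the substitution $w\mapsto s-w$ with $s$ integral, by restriction to an integer interval meeting the domain, and by addition of a finite separable convex function. M-convex functions and separable convex functions are M♮-convex. Minkowski sums of M♮-convex sets are M♮-convex.*

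(ii) [9, Theorems 6.45 and 8.4] *If $h$ is M-convex with finite domain, then $g(q)=\max_w\{\langle q,w\rangle-h(w)\}$ satisfies $g(q)+g(q')\ge g(q\vee q')+g(q\wedge q')$ for all real $q,q'$. Here $\vee$ and $\wedge$ are the componentwise maximum and minimum.*

(iii) [9, Theorem 8.17] *If $h_1,h_2$ are M♮-convex and $w^*\in\mathrm{dom}\,h_1\cap\mathrm{dom}\,h_2$ minimizes $h_1+h_2$, then for some real $q$ the point $w^*$ minimizes both $h_1-\langle q,\cdot\rangle$ and $h_2+\langle q,\cdot\rangle$.*

(iv) [9, Theorem 6.30] *A function $f$ with finite nonempty domain is M♮-convex if $\arg\min(f-\langle p,\cdot\rangle)$ is M♮-convex for every real $p$.*

(v) [4, Section 17], [9, Theorem 4.15] *If a polytope in $\mathbf R^V$ has integer vertices and all its edges are parallel to elementary vectors, then its integer points form an M♮-convex set.*

Our main result is the following.

**Theorem 4.2** *For every $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,f\ne\emptyset$,*

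(MG-PRJ) $\iff$ (MG-EXC$_{\rm sep}$) $\iff$ (MG-EXC$_{\rm box}$) $\iff$ (MG-EXC$_{\rm step}$) $\iff$ (MG-EXC$_{\rm any}$).

Four implications are easy.

- (MG-EXC$_{\rm sep}$) $\Rightarrow$ (MG-EXC$_{\rm box}$): take the indicator function of the box as the penalty, and use Lemma 2.3.
- (MG-EXC$_{\rm box}$) $\Rightarrow$ (MG-PRJ): prescribe $\tilde z(u)=1$ and $\tilde z=0$ on the rest of $\mathrm{supp}^+(\tilde d)$. This box satisfies (2), and its members in $J(d)$ are the vectors $\chi_u-\chi_v$ with $v\in\mathrm{supp}^-(\tilde d)$.
- (MG-EXC$_{\rm step}$) $\Rightarrow$ (MG-PRJ): some $\alpha_v$ is positive.
- (MG-PRJ) $\Rightarrow$ (MG-EXC$_{\rm any}$): an elementary vector is different from $0$ and from any long $d$.

The three remaining implications are Lemmas 4.5, 4.6 and 4.8.

In Lemmas 4.3–4.6 we assume (MG-PRJ) and fix $x,y\in\mathrm{dom}\,f$. Put $s=\tilde x+\tilde y$, and let $h$ be the restriction of $\tilde f$ to the interval $[\tilde x\wedge\tilde y,\tilde x\vee\tilde y]$. Then $h$ is M-convex with finite domain. Every point of $\mathrm{dom}\,h$ has the form $w=\tilde y+\tilde z$ with $z\in J(d)$, and for $z\in J(d)$ we have
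$$\Delta(z)=h(w)+h(s-w)-f(x)-f(y).\tag{5}$$
Let $g$ be the conjugate of $h$, as in Theorem 4.1 (ii). The points of $\mathrm{dom}\,h$ have coordinate sum zero, so $g(q+\lambda e_{\tilde V})=g(q)$ for all real $\lambda$.

Combining duality with the submodularity of $g$ is the idea of Murota's proof of multiple exchange [10]. We add the following inequality. It is a finite-dimensional relative of the contraction inequality for nonlinear Dirichlet forms; see Puchert [16].

**Lemma 4.3** *Let $\mathcal C$ be a chain of subsets of $\tilde V$, and let $a$ and $b$ be nonnegative combinations of the vectors $e_S$ with $S\in\mathcal C$. Then*
$$g(q+a)+g(q+b)\le g(q)+g(q+a+b)\qquad(\forall q\in\mathbf R^{\tilde V}).$$

**Proof.** Put $D(q;a,b)=g(q+a+b)-g(q+a)-g(q+b)+g(q)$. This expression is symmetric in $a$ and $b$, and
$$D(q;a_1+a_2,b)=D(q;a_1,b)+D(q+a_1;a_2,b).$$
It therefore suffices to show $D(q;a,b)\ge0$ for $a=\alpha e_S$ and $b=\beta e_T$, where $S\subseteq T$ and $\alpha,\beta\ge0$.

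Put $q'=q-\beta e_{\tilde V\setminus T}=q+b-\beta e_{\tilde V}$. Since $S$ and $\tilde V\setminus T$ are disjoint, the vectors $q'+a$ and $q$ have meet $q'$ and join $q+a$. Submodularity gives
$$g(q'+a)+g(q)\ge g(q')+g(q+a).$$
As $g(q')=g(q+b)$ and $g(q'+a)=g(q+a+b)$, this is the required inequality. ∎

**Lemma 4.4** *For every $p\in\mathbf R^{\tilde V}$, some $z\in J(d)$ satisfies (4).*

**Proof.** Write $p$ as in (3). The value of $\lambda_0$ does not affect (4), so assume $\lambda_0=0$. Split $p=a+b$, where
$$a=\sum_{i:\,\tilde d(S_i)>0}\lambda_ie_{S_i}.$$
Then $\langle a,\tilde d\rangle=\tau_d(p)$.

Let $w^*=\tilde y+\tilde z$ minimize $h(w)-\langle p,w\rangle+h(s-w)$. The minimum is finite, as $w=\tilde y$ shows. By Theorem 4.1 (iii), there is $q$ such that $w^*$ minimizes both $h(w)-\langle p+q,w\rangle$ and $h(s-w)+\langle q,w\rangle$. Hence
$$g(q+p)+g(q)=\langle q,s\rangle+\langle p,w^*\rangle-h(w^*)-h(s-w^*).$$
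On the other hand, Lemma 4.3 and the definition of $g$ give
$$\begin{aligned}g(q+p)+g(q)&\ge g(q+a)+g(q+b)\\&\ge\langle q+a,\tilde x\rangle-f(x)+\langle q+b,\tilde y\rangle-f(y)\\&=\langle q,s\rangle+\langle p,\tilde y\rangle+\tau_d(p)-f(x)-f(y).\end{aligned}$$
Comparing the two displays and using (5), we obtain (4). ∎

**Lemma 4.5** (MG-PRJ) $\Rightarrow$ (MG-EXC$_{\rm sep}$).

**Proof.** First suppose that all $\varphi_v$ are finite. Put $\Phi(w)=\sum_v\varphi_v(w(v)-\tilde y(v))$ for $w\in\mathbf Z^{\tilde V}$. Let $w^*=\tilde y+\tilde z^*$ minimize $h(w)+\Phi(w)+h(s-w)$.

We apply Theorem 4.1 (iii) twice. The first application gives $q$ such that $w^*$ minimizes both $h+\Phi-\langle q,\cdot\rangle$ and $h(s-\cdot)+\langle q,\cdot\rangle$. The second, applied to $h-\langle q,\cdot\rangle$ and $\Phi$, gives $p$ such that $w^*$ minimizes both $h-\langle q+p,\cdot\rangle$ and $\Phi+\langle p,\cdot\rangle$.

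In particular, $w^*$ minimizes $h(w)+h(s-w)-\langle p,w\rangle$. By (5) and Lemma 4.4,
$$\Delta(z^*)-\langle p,\tilde z^*\rangle\le-\tau_d(p).\tag{6}$$
By Lemma 2.2, there is a pairing $\pi$ with $\langle p,\tilde z\rangle\le\tau_d(p)$ for all $z\in Z_\pi$. Since $w^*$ minimizes $\Phi+\langle p,\cdot\rangle$, every $z\in Z_\pi$ satisfies
$$\varphi(z^*)+\langle p,\tilde z^*\rangle\le\varphi(z)+\langle p,\tilde z\rangle\le\varphi(z)+\tau_d(p).\tag{7}$$
Adding (6) and (7) proves (1).

Now allow infinite values. We may assume that the right-hand side $\rho$ of (1) is finite. Then the integers between $0$ and $\tilde d(v)$ at which $\varphi_v$ is finite form a nonempty interval. For $t\in\mathbf Z$, let $t'$ be the point of this interval nearest to $t$, and set
$$\varphi_v^N(t)=\varphi_v(t')+N|t-t'|.$$
For large integers $N$ these functions are finite and convex. On $J(d)$ we have $\varphi^N\le\varphi$, and $\varphi^N\to\varphi$ as $N\to\infty$.

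The finite case gives $z_N\in J(d)$ with $\Delta(z_N)+\varphi^N(z_N)\le\rho$. Since $J(d)$ is finite, one vector occurs as $z_N$ for infinitely many $N$. Passing to the limit proves (1). ∎

The next proof uses no duality. It matches the marginal costs at $x$ with those at $y$ in reverse order.

**Lemma 4.6** (MG-PRJ) $\Rightarrow$ (MG-EXC$_{\rm step}$).

**Proof.** Fix $u\in\mathrm{supp}^+(\tilde d)$ and put $U=\mathrm{supp}^-(\tilde d)$. For a nonnegative integer vector $b$ supported on $U$, put
$$\hat b=b-b(U)e_u,\qquad F(b)=h(\tilde x+\hat b),\qquad G(b)=h(\tilde y-\hat b).$$

**Claim 1** *If $F(b)<+\infty$, $v\in U$ and $1\le i\le b(v)$, then $F(ie_v)$ and $F(b-e_v)$ are finite, and*
$$F(b)-F(b-e_v)\ge F(ie_v)-F((i-1)e_v).$$
*The same holds for $G$.*

*Proof of Claim.* We use induction on $i$. The value $F((i-1)e_v)$ is finite, by induction or because $F(0)=f(x)$. The difference of the points $\tilde x+\hat b$ and $\tilde x+(i-1)(e_v-e_u)$ is positive at $v$ and negative only at $u$. So (MB-EXC) gives
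$$F(b)+F((i-1)e_v)\ge F(b-e_v)+F(ie_v).$$
For $G$, argue in the same way with $\tilde y-(i-1)(e_v-e_u)$ and $\tilde y-\hat b$. This proves the claim.

For $i\ge1$, put $F_v(i)=F(ie_v)-F((i-1)e_v)$ if $F(ie_v)$ is finite, and $F_v(i)=+\infty$ otherwise. Define $G_v(i)$ likewise, and let
$$\delta_v(\alpha)=F(\alpha e_v)-F(0)+G(\alpha e_v)-G(0).$$
This equals $\Delta(\alpha(\chi_u-\chi_v))$ if $\alpha(\chi_u-\chi_v)\in J(d)$, and $+\infty$ otherwise.

Let $\beta_v$ be the largest integer such that $\delta_v(0),\dots,\delta_v(\beta_v)\le0$. Then $\beta_v\le-\tilde d(v)$. It suffices to prove $\sum_{v\in U}\beta_v\ge\tilde d(u)$, so suppose the contrary.

For each $v\in U$,
$$0<\delta_v(\beta_v+1)=\sum_{i=1}^{\beta_v+1}\big[F_v(i)+G_v(\beta_v+2-i)\big].$$
Hence there are $i_v,j_v\ge1$ with $i_v+j_v=\beta_v+2$ and $F_v(i_v)+G_v(j_v)>0$. Choose a real number $p(v)$ with
$$-G_v(j_v)<p(v)<F_v(i_v).$$

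Let $b$ minimize $F-\langle p,\cdot\rangle$, with $b(U)$ as large as possible. Let $b'$ minimize $G+\langle p,\cdot\rangle$. By Claim 1 we have $b(v)\le i_v-1$ and $b'(v)\le j_v-1$, since otherwise removing $e_v$ would lower the respective objective. Thus
$$b(U)+b'(U)\le\sum_{v\in U}\beta_v<\tilde d(u).$$

It follows that the difference of $\tilde x+\hat b$ and $\tilde y-\hat b'$ is positive at $u$. Its negative support lies in $U$. By (MB-EXC), some $v\in U$ satisfies
$$F(b+e_v)+G(b'+e_v)\le F(b)+G(b').$$
The choice of $b$ and $b'$, however, gives $F(b+e_v)-F(b)>p(v)$ and $G(b'+e_v)-G(b')\ge-p(v)$. This is a contradiction. ∎

It remains to start from (MG-EXC$_{\rm any}$). We treat sets first. The argument on edges is the one known for matroids; see [3, Lemma 3.3]. On the integer lattice one must also exclude holes.

**Lemma 4.7** *A finite nonempty set $B\subseteq\mathbf Z^V$ whose indicator function satisfies* (MG-EXC$_{\rm any}$) *is M♮-convex.*

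**Proof.** Let $E$ be an edge of $P=\mathrm{conv}\,B$, and let $x,y$ be consecutive points of $B$ on $E$. Suppose that $d=x-y$ is long. Then $x-z,\ y+z\in B$ for some $z\in I(d)\setminus\{0,d\}$.

The midpoint of these two points lies on the face $E$, so both points lie on $E$. Hence $z=\lambda d$ with $0<\lambda<1$, and $y+z$ lies strictly between $x$ and $y$. This contradicts the choice of $x$ and $y$.

Consecutive points of $B$ on an edge therefore differ by an elementary vector. By Theorem 4.1 (v), it remains to show $P\cap\mathbf Z^V=B$.

Let $c\in P\cap\mathbf Z^V$, $v\in V$ and $H=\{w\mid w(v)=c(v)\}$. A vertex of $P\cap H$ is either a vertex of $P$ or a point where an edge of $P$ crosses $H$. Along such an edge, the $v$-coordinates of consecutive points of $B$ differ by one, so the crossing point belongs to $B$. Therefore $P\cap H=\mathrm{conv}(B\cap H)$.

The set $B\cap H$ again satisfies the hypothesis. Repeating this step for every $v\in V$ gives $c\in B$. ∎

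**Lemma 4.8** (MG-EXC$_{\rm any}$) $\Rightarrow$ (MG-PRJ).

**Proof.** Given $x,y\in\mathrm{dom}\,f$, let $f'$ be the restriction of $f$ to $[x\wedge y,x\vee y]$. Then $f'$ satisfies (MG-EXC$_{\rm any}$), because the exchanges in that axiom stay in the interval spanned by the two points concerned.

For any real $p$, an admissible exchange between two minimizers of $f'-\langle p,\cdot\rangle$ yields two minimizers. By Lemma 4.7, the set of minimizers is M♮-convex. Hence $f'$ is M♮-convex by Theorem 4.1 (iv). An exchange between $x$ and $y$ that is admissible for $f'$ is also admissible for $f$, so (MG-PRJ) holds for this pair. ∎

This completes the proof of Theorem 4.2.

## 5 Concluding Remarks

**Remark 5.1** Put $t=|\mathrm{supp}^-(\tilde d)|$. By (MG-EXC$_{\rm step}$), each $u\in\mathrm{supp}^+(\tilde d)$ has a partner $v$ for which all integer steps up to $\lceil\tilde d(u)/t\rceil$ are admissible. A pairing that spreads the units of $u$ evenly shows that this bound cannot be improved in general. The closest earlier result known to us concerns polyhedral M-convex functions in continuous variables, with step length $\tilde d(u)/(2t)$ [13].

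**Remark 5.2** Linear penalties drive the proof, but by themselves they do not characterize M♮-convexity. If $|V|=1$, then (4) holds for every function, with $z=0$ or $z=d$.

**Remark 5.3** Two recent theorems on matroids lie outside our classification and are not implied by it. The exchange of Akrami, Liu, Raj and Végh [1] involves an equation that is not a box constraint. The size bound of Oki and Schwarcz [15, Theorem 1.6] depends on the rank function, and not only on $x-y$.

**Remark 5.4** Example 2.6 shows that randomness cannot be removed from Theorem 3.4. We do not know whether it can be removed from Corollary 3.5 (i). A positive answer would give an analogue, for M♮-convex functions, of Hodge's straightening law for products of minors [8].

## Appendix: Proofs

### A Pairings, Cuts and Boxes

**Proof of Lemma 2.2.** For every pairing,
$$\kappa_\pi(S)-\kappa_\pi(\tilde V\setminus S)=\tilde d(S),$$
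so $\kappa_\pi(S)\ge\max\{0,\tilde d(S)\}$.

Fix a linear order of $\tilde V$. List each $u\in\mathrm{supp}^+(\tilde d)$ with multiplicity $\tilde d(u)$ in this order, and likewise each $v\in\mathrm{supp}^-(\tilde d)$ with multiplicity $-\tilde d(v)$. Pair the two lists term by term.

An initial segment $S$ of the order contains the first $k_1$ terms of the first list and the first $k_2$ terms of the second, where $k_1-k_2=\tilde d(S)$. For this pairing, therefore, $\kappa_\pi(S)=\max\{0,\tilde d(S)\}$ on all initial segments simultaneously. This proves the first formula.

For $p$ as in (3) and any pairing $\pi$,
$$\max_{z\in Z_\pi}\langle p,\tilde z\rangle=\sum_j\max\{0,p(u_j)-p(v_j)\}=\sum_i\lambda_i\kappa_\pi(S_i).$$
Choosing the order so that all $S_i$ are initial segments proves the second formula. ∎

**Proof of Lemma 2.3.** Form a directed graph on $\tilde V$ and one extra vertex $o$. Each pair of $\pi$ gives an arc $(u_j,v_j)$ with bounds $0$ and $1$. Each $v\in\tilde V$ gives an arc $(o,v)$ with bounds $\underline c(v)$ and $\bar c(v)$. The box meets $Z_\pi$ exactly when this graph has a feasible integer circulation.

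By Hoffman's theorem [17, Theorem 11.2], such a circulation exists if and only if, for every vertex set, the sum of the lower bounds on entering arcs is at most the sum of the upper bounds on leaving arcs. For the sets $S$ and $\{o\}\cup(\tilde V\setminus S)$, these conditions read
$$\underline c(S)\le\kappa_\pi(S),\qquad \bar c(S)\ge-\kappa_\pi(\tilde V\setminus S).$$
By Lemma 2.2, they hold for all $\pi$ and all $S\subseteq\tilde V$ exactly when (2) holds. ∎

### B Proof of Theorem 3.4

To obtain (b) from (a), use the function of Example 2.1. For it, $\mathbf E[\Delta(z)]\le0$ forces $z\in Z_\pi$ with probability one.

Now assume (b). Choose one point of $K\cap\mathrm{conv}\,Z_\pi$ for each $\pi$, and let $K'\subseteq K$ be the convex hull of these finitely many points. Put
$$C=\mathrm{conv}\{(z,\Delta(z))\mid z\in J(d),\ \Delta(z)<+\infty\}.$$
It suffices to show that $C$ meets $K'\times(-\infty,0]$.

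If it does not, these two polyhedra can be strictly separated. This gives $p\in\mathbf R^V$ and $\lambda\ge0$ such that
$$\langle p,z\rangle-\lambda\Delta(z)<\min_{\zeta\in K'}\langle p,\zeta\rangle$$
for all $z\in J(d)$ with $\Delta(z)<+\infty$. There are finitely many such inequalities and they are strict. We may therefore assume $\lambda>0$, and after scaling $\lambda=1$.

Extend $p$ by $p(v_0)=0$. Lemma 4.4 now gives $\tau_d(p)<\langle p,\zeta\rangle$ for all $\zeta\in K'$. By Lemma 2.2, however, there is a pairing $\pi$ such that $\langle p,\cdot\rangle\le\tau_d(p)$ on $\mathrm{conv}\,Z_\pi$. This set contains a point of $K'$, which is a contradiction. ∎
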